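# Optimal Threshold-Based Pruning on Shallow Indices with *r* Sums per Node

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outlier detection and contour drawing often reduce to asking whether a kernel density estimate exceeds a threshold. Threshold-based pruning answers by adding bounds from disjoint index nodes until the comparison is settled. With one count per node, Gan and Bailis obtained expected query time $O(n^{1-1/d})$ for $d>1$. We determine the best exponent available with $r$ stored sums per node.

Fix $d$ and $r$, and take a Gaussian kernel of bandwidth $h\le1$ with $N=nh^d\ge n^{\Omega(1)}$. Draw the data and query from any bounded density with finite mean, and draw the threshold uniformly after the index is built. Among indices that place each point in $n^{o(1)}$ nodes, the optimal expected cost of exact classification by pruning is, with high probability, $N^{\max(0,1-1/\theta)+o(1)}$. Here $\theta=\theta_d(r)$ solves an explicit lattice point problem. The lower bound allows arbitrary data-dependent groups and sums, and also holds at all but a vanishing fraction of quantile thresholds. At fixed bandwidth, dual-tree traversal of such indices cannot improve the exponent.

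## 1. INTRODUCTION

An analyst who flags rare sensor readings, or draws the boundary of a cluster, needs only to know which side of a threshold each density falls on. The tKDC algorithm of Gan and Bailis [13] exploits this. It bounds the contribution of each k-d tree node using a count and a bounding box, and refines until the bounds clear the threshold. KARL [7] and QUAD [6] tighten the bounds by storing more sums per node, and Gan and Bailis suggest grouping the queries as well. This paper asks how much such changes can gain.

Consider the plane at fixed bandwidth. Counts give cost about $n^{1/2}$. If each node also stores the sum of its first coordinates, then cells of shape $\sqrt\gamma\times\gamma$ give precision $\gamma$, and the cost falls to about $n^{1/3}$. One might hope for more from curved cells, or from two features learned separately for each node. We show that no shallow index built before the threshold is known does better.

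The general answer comes from the following quantity. For $w\in\mathbb R_{\ge0}^d$ let

$$\Lambda_w=\{\alpha\in\mathbb Z_{\ge0}^d:\langle w,\alpha\rangle<1\},\qquad \theta_d(r)=\min\Big\{\sum_i w_i:\ |\Lambda_w|\le r\Big\}.\tag{1}$$

The upper bound stores the monomials indexed by $\Lambda_w$. The lower bound must exclude every other design, and it has two steps.

First, differentiating the Gaussian kernel in the query produces monomials in the data. If a node is accurate for many queries, most of its points must therefore nearly satisfy a large space of polynomial equations.

Second, the near-solutions of those equations occupy little volume, so they include few sample points. This must hold uniformly over all such spaces, since the index may choose them after seeing the data. We obtain uniformity from the semicontinuity theorem of Demailly and Kollár [12].

In the model of Section 2, our results are:

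- Matching exponents for every fixed $d$ and $r$, for shallow indices and random thresholds. At $r=1$ and fixed bandwidth, the exponent of [13] is optimal.
- A lower bound at almost all quantile thresholds, which also covers polynomially small error tolerances.
- At fixed bandwidth, proofs that neither dual-tree traversal nor, for $r=1$, unlimited overlap in linear space improves the exponent.

Section 2 defines the model and Section 3 gives the bounds. Section 4 evaluates $\theta$, and Section 5 discusses earlier work. The longer proofs are in the appendices.

## 2. BACKGROUND AND TASK STATEMENT

### 2.1 Kernel Density Estimation

Fix $d,r\ge1$ and a distribution $D$ on $\mathbb R^d$ with finite mean and density at most $B$. The dataset $X$ consists of $n$ independent draws from $D$. The bandwidth $h=h(n)\le1$ is deterministic, and $N=nh^d\ge n^a$ for some fixed $a>0$. This covers fixed bandwidths and the rate $h=n^{-1/(d+4)}$ of Scott's rule.

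We measure lengths in units of $h$. A set of volume $v$ then has probability at most $Bh^dv$, and the density estimate is

$$f(q)=\frac1N\sum_{x\in X}K(q,x),\qquad K(q,x)=(2\pi)^{-d/2}e^{-|q-x|^2/2}.$$

A *unit cube* is a half-open cell of the integer grid. The letter $C$ denotes constants that depend only on fixed parameters, and $\tilde O$ hides powers of $\log n$. "With high probability" (whp) means with probability $1-o(1)$ over the samples. Expected costs are conditional on the samples. We write $\theta=\theta_d(r)$.

### 2.2 Density Classification

**Problem 1** ([13])**.** Given a query $q$, a threshold $t>0$ and a tolerance $\varepsilon\ge0$, answer HIGH if $f(q)>(1+\varepsilon)t$ and LOW if $f(q)<(1-\varepsilon)t$. In the remaining cases either answer is acceptable.

Queries are drawn from $D$. We will see that $f\le3B$ everywhere whp. A *uniform threshold* is drawn uniformly from $(0,3B]$, independently of everything else. The *quantile threshold* is $t^{(p)}=\inf\{t:\Pr_q[f(q)\le t]\ge p\}$, the population version of the threshold used in [13].

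### 2.3 Pruning Indices

**Definition 1.** An *index of rank $r$* is a finite family of *nodes*. A node is a set $S\subseteq X$ together with a space $V_S$ of real functions on $S$ of dimension at most $r$. Every single point, with $V_S=\mathbb R$, is a node. The *ply* is the largest number of non-singleton nodes containing one point. An index is *shallow* if its ply is $n^{o(1)}$.

A node stores $\sum_{x\in S}\phi(x)$ for each $\phi$ in a basis of $V_S$, so it can sum any member of $V_S$. Both $S$ and $V_S$ may depend on the data in any way. Trees of polylogarithmic depth are shallow, as are forests of polylogarithmically many such trees.

**Definition 2.** A *cut* is a set of nodes that partition $X$. A *lower bound* at $q$ consists of a cut and functions $v_S\in V_S$ with $v_S\le K(q,\cdot)$ on $S$. Its value is $f_l=N^{-1}\sum_S\sum_{x\in S}v_S(x)$. An *upper bound*, with value $f_u$, is defined with the reverse inequalities.

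A *certificate* is a lower bound with $f_l\ge(1-\varepsilon)t$, which permits HIGH, or an upper bound with $f_u\le(1+\varepsilon)t$, which permits LOW. The *cost* of $(q,t)$ is the least number of nodes in a certificate.

Finding the cut and the functions is free, as is any geometric information used to justify them. The model contains tKDC with $V_S=\operatorname{span}(1)$, when its grid cache is off as in its own analysis. It contains KARL with $V_S=\operatorname{span}(1,x_1,\dots,x_d,|x|^2)$. It also contains QUAD and truncated series with pointwise remainder bounds.

The model excludes estimators that may err, guarantees that rely on cancellation between points, and schemes that combine overlapping nodes within one bound.

## 3. OVERVIEW OF THE BOUNDS

**Sampling.** Apart from a bound on the diameter of $X$, we use only the following property of the sample.

**Lemma 1.** Fix $k$. Whp, every set $E$ cut out by at most $k$ polynomial inequalities of degree at most $k$ satisfies

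$$\tfrac12nD(E)-C\log n\ \le\ |X\cap E|\ \le\ 2BN\operatorname{vol}(E)+C\log n.$$

*Proof.* These sets have bounded VC dimension. Let $D_n$ be the empirical measure. The relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1] give, whp and for all such $E$,
$$|D(E)-D_n(E)|\le C\sqrt{\max(D(E),D_n(E))\log n/n}.$$
Both bounds follow by the AM–GM inequality. □

Thus each unit cube holds $O(N)$ points. Integrating the upper bound over the balls $\{x:K(q,x)>s\}$ gives $f\le2B+o(1)\le3B$.

### 3.1 Bounds via Stretched Cells

The condition $|\Lambda_w|\le r$ is closed, so the minimum in (1) is attained. Fix a minimizer $w$. We have $w_i\ge1/r$, since otherwise $\Lambda_w$ contains $r+1$ multiples of the $i$th unit vector. We also have $w_i\le1$, since lowering a larger weight to 1 leaves $\Lambda_w$ unchanged. The set $\Lambda_w$ contains 0 and is closed downward, so its elements have degree below $r$.

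**The tree.** By Markov's inequality, whp $X$ lies in a cube of side $n^{O(1)}$. Subdivide such a cube dyadically down to unit cubes. Inside a unit cube, level $j$ is the grid with side lengths $2^{-\lceil jw_i\rceil}$, for $0\le j\le j^*=\lceil\theta^{-1}\log_2N\rceil$. This level has at most $2^{d+j\theta}$ cells per unit cube.

Each nonempty cell is a node with $V_S=\operatorname{span}\{x^\alpha:\alpha\in\Lambda_w\}$. The tree has bounded degree, depth $O(\log n)$, and fewer than $n$ distinct non-singleton nodes.

**Node bounds.** Take a level-$j$ cell with center $z$, and expand $K(q,\cdot)$ about $z$ to total degree $r-1$. The derivatives involved are bounded uniformly in $q$. Since $w_i\ge1/r$, the remainder is $O(2^{-j})$. Each term with $\alpha\notin\Lambda_w$ is $O(2^{-j\langle w,\alpha\rangle})=O(2^{-j})$.

The other terms form a polynomial $\pi$, which lies in $V_S$ because $\Lambda_w$ is closed downward. The functions $\pi\pm C2^{-j}$ therefore lie in $V_S$ and bracket the kernel on the cell.

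### 3.2 Staged Refinement

Choose $R=O(\sqrt{\log n})$ so that $K\le n^{-2-1/\theta}$ at distances above $R$. Descend from the root to the unit cubes, stopping at every cube that misses the ball of radius $R$ about $q$. Only $\tilde O(1)$ cubes per level meet the ball. We obtain $\tilde O(1)$ *far* nodes, on which $0\le K\le n^{-2-1/\theta}$, and $\tilde O(1)$ *near* unit cubes.

**Algorithm 1: Classification with $r$ sums per node**

```
find the far nodes and near cubes of q
for j = 0, ..., j*+2:
    if j ≤ j*:    bound f using far nodes and near level-j cells
    if j = j*+1:  bound f using far nodes and individual near points
    if j = j*+2:  evaluate f exactly
    if f_l ≥ (1−ε)t: return HIGH
    if f_u ≤ (1+ε)t: return LOW
```

### 3.3 Runtime Analysis

A random pair $(q,t)$ has *margin* $\mu$ if $\Pr[|f(q)-t|\le u]\le\mu u$ for all $u>0$. The analysis in [13] makes a corresponding assumption. A uniform threshold always gives margin $2/(3B)$. We count real arithmetic and exponentials at unit cost.

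**Theorem 1.** Whp the index above has rank $r$ and ply $O(\log n)$, is built in time $O(n\log n)$, and has the following property. If $(q,t)$ has margin $\mu$ and $t\ge t_0\ge0$, then Algorithm 1 takes expected time

$$\tilde O\big((1+\mu)L^{\max(0,1-1/\theta)}\big),\qquad L=\min\{N,\ 1+(\varepsilon t_0)^{-\theta}\},$$

where $L=N$ if $\varepsilon t_0=0$.

*Proof.* Stage $j\le j^*+1$ takes time $\tilde O(2^{j\theta})$. The near cubes hold $\tilde O(N)$ points, so stage $j\le j^*$ has $f_u-f_l\le u_j$, where $u_j=\tilde O(2^{-j})$. It fails to return only if $|f(q)-t|\le u_j$ and $u_j>2\varepsilon t$.

The first condition has probability at most $\mu u_j$. The second, together with $j\le j^*$, forces $2^{j\theta}=\tilde O(L)$. Stages $1,\dots,j^*+1$ therefore contribute $\tilde O(\mu\sum_j2^{j(\theta-1)})$, summed over those $j$. Stage $j^*+1$ has width at most $1/n$, so exact evaluation contributes $O(\mu)$. □

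### 3.4 The Lower Bound

**Theorem 2.** Fix $0<\lambda\le1/\theta$ and $\eta>0$. There is $\kappa>0$ such that whp the following holds for every index of rank $r$ and ply at most $N^\kappa$, and every tolerance $\varepsilon\le N^{-\lambda}$. The expected cost is at least

$$N^{\lambda(\theta-1)-\eta}$$

both for a uniform threshold and for each threshold $t^{(p)}$ with $p$ outside a subset of $(0,1)$ of measure $o(1)$.

The exceptional quantiles depend on the index. The theorem therefore makes no claim about an index tuned to one known threshold.

Taking $\lambda=1/\theta$ and combining with Theorem 1 gives the main result.

**Corollary 1.** Let $\varepsilon=0$, let the threshold be uniform, and allow ply $\Delta(n)$ with $\log^2n\le\Delta(n)\le n^{o(1)}$. Whp the least expected cost of a rank-$r$ index is $N^{\max(0,1-1/\theta_d(r))+o(1)}$.

When $\theta\ge1$ and $\varepsilon=N^{-\lambda}$, the exponents of the two theorems also agree, provided $\mu$ and $t_0>0$ are constants.

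To prove Theorem 2, we measure how well a group of points serves a query. For a nonempty finite set $S$ and a space $V$ of functions on it, let

$$\operatorname{err}_{S,V}(q)=\min_{v\in V}\frac1{|S|}\sum_{x\in S}|K(q,x)-v(x)|.$$

Call $S$ *large* if $|S|\ge N^{1-\lambda\theta+\eta}$, and *accurate at $q$* if $\operatorname{err}_{S,V}(q)\le N^{\kappa-\lambda}$. Let $Y$ be a second sample of $n$ points, either independent of $X$ or equal to it.

**Lemma 2.** For $\lambda,\eta$ as above there is $\kappa>0$ such that whp the following holds. For every unit cube $Q$, every large $S\subseteq X\cap Q$ and every $V$ of dimension at most $r$, the set $A$ of queries in $Q$ at which $S$ is accurate satisfies

$$\operatorname{vol}(A)\le N^{-2\kappa}\qquad\text{and}\qquad|A\cap Y|\le N^{1-2\kappa}.$$

This is the main step, and Appendix A proves it. The deduction below follows the pattern of Chazelle's range searching bound [9].

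*Proof of Theorem 2.* We prove the bound with $3\eta$ in place of $\eta$, which suffices.

**Most queries are good.** Call a unit cube $Q$ *heavy* if $D(Q)\ge3h^d/\log n$. By Lemma 1, a heavy cube has $|X\cap Q|\ge N/\log n$. Light cubes that meet the ball of radius $(\log\log n)/h$ about the origin have total probability $O((\log\log n)^d/\log n)$. The complement of that ball has probability $o(1)$. So heavy cubes carry probability $1-o(1)$.

Fix a heavy $Q$. The *trace* of a node is $S\cap Q$, equipped with the restriction of $V_S$. Let $b(q)$ be the total size of the large traces that are accurate at $q$. Lemma 2 and the ply bound give

$$\int_Q b(q)\,dq\le N^{-\kappa}|X\cap Q|.$$

Call $q\in Q$ *good* if $b(q)\le|X\cap Q|/4$. The other queries in $Q$ have volume at most $4N^{-\kappa}$, and hence probability at most $CN^{-\kappa}\log n\cdot D(Q)$. A random query is therefore good with probability $1-o(1)$, uniformly over indices.

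**Precise bounds at good queries are long.** Suppose a lower or upper bound at a good $q\in Q$ is within $N^{-\lambda}\log n$ of $f(q)$. Its pointwise errors all have the same sign, so their absolute values sum to at most $N^{1-\lambda}\log n$.

The inaccurate traces of its cut thus hold at most $N^{1-\kappa}\log n\le|X\cap Q|/4$ points. The large accurate traces hold at most another quarter. At least half of $X\cap Q$ lies in traces that are not large, so the cut has at least $N^{\lambda\theta-2\eta}$ nodes.

**Precision is needed often enough.** Divide $(0,3B]$ into bins of equal length $\ell\in[N^{-\lambda}/2,N^{-\lambda}]$. If $t$ and $f(q)$ share a bin, the value of any certificate is within $\ell+3B\varepsilon\le N^{-\lambda}\log n$ of $f(q)$. A uniform threshold lands in the bin of $f(q)$ with probability $\ell/(3B)$, which proves the first claim.

Call a bin *rich* if, with probability at least $\ell/\log n$, the query is good and $f(q)$ lies in the bin. Every threshold in a rich bin has expected cost at least $N^{\lambda\theta-2\eta}\ell/\log n$. For uniform $p$, the quantile $t^{(p)}$ has the same law as $f(q)$. It therefore misses the rich bins with probability at most $\Pr[q\text{ not good}]+3B/\log n=o(1)$. □

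### 3.5 Dual Trees and Overlap

In this subsection $h$ is constant, $\varepsilon=0$, and the threshold is uniform. Appendix B gives the proofs.

**Dual trees.** To classify all of $Y$ against one threshold, we may index both $X$ and $Y$. A *batch certificate* partitions $Y\times X$ into blocks $T\times S$, each a product of nodes. On each block it gives functions $v^-\le K\le v^+$ in $V_T\otimes V_S$. For every query, the resulting bounds must satisfy $f_l\ge t$ or $f_u\le t$. This covers constant bounds on pairs of boxes [14] and fixed-order translated expansions [18].

**Theorem 3.** For every $\eta>0$ there is $\kappa>0$ such that whp, for all pairs of indices of rank $r$ and ply at most $N^\kappa$, the smallest batch certificate has at least $n^{2-1/\theta-\eta}$ blocks in expectation.

For $\theta\ge1$, running Algorithm 1 separately on each query attains this exponent. The dual-tree extension proposed in [13] thus cannot improve it in this setting.

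**Overlap.** At rank one the restriction on ply can be removed.

**Theorem 4.** Whp, every rank-one index with $m\ge1$ non-singleton nodes, of any ply, has expected cost $\Omega\big(n/(m^{1/d}\log n)\big)$.

## 4. EVALUATION OF THE EXPONENT

The following proposition shows what the first few sums gain, and how many are needed to remove the polynomial cost.

**Proposition 1.**

(a) $\theta_d(r)=d-(r-1)/2$ for $1\le r\le d+1$.

(b) $\theta_d(r)=d/2$ for $d+1\le r\le3d/2+1$.

(c) For an integer $k\ge1$, the least $r$ with $\theta_d(r)\le d/k$ lies between $\frac1d\binom{d+k-1}{d}$ and $\binom{d+k-1}{d}$.

*Proof.* (a) For the upper bound, set $r-1$ weights to $1/2$ and the rest to 1. For the lower bound, suppose $\Lambda_w$ contains $j_i$ positive multiples of the unit vector $e_i$. Then $w_i\ge1/(j_i+1)\ge1-j_i/2$, and $\sum_i j_i\le r-1$.

(b) The upper bound follows from (a). Suppose $\sum_i w_i<d/2$. Then $\Lambda_w$ contains 0 and more than $d/2$ unit vectors. Read indices modulo $d$. For each residue $s$ we have $\sum_i(w_i+w_{s-i})<d$, so $\Lambda_w$ contains some $e_i+e_{s-i}$. Different residues give different vectors. Hence $|\Lambda_w|>1+3d/2$.

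(c) The weights $w_i=1/k$ give the upper bound. Conversely, let $\sum_i w_i\le d/k$ and $|\alpha|<k$. The average of $\langle w,\cdot\rangle$ over the cyclic shifts of $\alpha$ is less than 1. So $\Lambda_w$ meets every cyclic orbit of such exponents, and each orbit has at most $d$ elements. □

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $d=2$ | 1/2 | 1/3 | 0 | 0 | 0 |
| $d=3$ | 2/3 | 3/5 | 1/2 | 1/3 | 1/3 |
| $d=4$ | 3/4 | 5/7 | 2/3 | 3/5 | 1/2 |

*Table 1: The optimal exponent of $N$ in Corollary 1.*

In the setting of Corollary 1, there are three consequences.

**Counts.** Rank one has exponent $1-1/d$ in $N$. At the bandwidth rate of Scott's rule, its optimal cost is $n^{4(d-1)/(d(d+4))+o(1)}$.

**Linear bounds.** For $d\ge2$, the best exponent with KARL's budget of $d+2$ sums is $1-2/d$. Already $d+1$ sums attain it, and improving it takes more than $3d/2+1$.

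**Subpolynomial cost.** Cost $N^{o(1)}$ is possible exactly when $\theta\le1$. By (c) with $k=d$, the number of sums needed is $4^d$ up to a polynomial factor in $d$.

These statements are asymptotic in $n$ for fixed $d$ and $r$. Appendix A uses compactness, so it gives no explicit sample size at which they take effect.

## 5. RELATED WORK

**Pruning.** Gray and Moore [14] developed tree bounds for density estimation. Gan and Bailis [13] added the threshold rule, and Theorem 1 extends their argument about queries near and far from the threshold. KARL [7] and QUAD [6] use bounds that are linear and quadratic in squared distance. Storing moments goes back to the fast Gauss transform [15], and weighted Taylor approximation on stretched boxes is standard. Dual-tree analyses [10, 20] give upper bounds for a prescribed approximation error. We know of no earlier matching lower bound for threshold pruning, even at rank one.

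**Lower bounds.** Known barriers for kernel sums include high-dimensional hardness [1, 8] and bounds on coreset size [19]. Recent lower bounds for k-d trees [2] concern nearest neighbors in growing dimension. The closest argument to ours is Chazelle's [9], which shows that a large stored group helps few simplex queries. Theorem 4 adapts it and gives the same tradeoff. Theorem 2 must in addition handle an arbitrary $r$-dimensional function space at each node.

**Singularity exponents.** The lattice problem (1) is known in algebraic geometry. Zhuang [21, Lemma 3.4], following de Fernex, Ein and Mustață [11] and Howald [17], uses it to relate the colength of an ideal to its log canonical threshold. Passing to leading monomials, as we do in Appendix A, is an idea from that work. We need a uniform bound on real volumes for subspaces that need not come from ideals, and we derive it from [12] and the Yomdin–Gromov lemma [3, 16].

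## 6. CONCLUSION

For shallow indices and uniform thresholds, the number of sums per node determines the optimal exponent of Gaussian threshold pruning. Monomials on stretched cells attain it, and no data-dependent choice of groups or features improves it. We leave open whether the same exponent holds for linear-size indices of unlimited ply when $r\ge2$.

## APPENDIX

## A. LOWER BOUND ANALYSIS

We use three published results.

**Semicontinuity** [12, Theorem 0.2(3)]**.** Let $G_0$ be holomorphic on $\mathbb C^d$, let $U$ be compact, and suppose $|G_0|^{-2b'}$ is integrable near $U$. If $0<b<b'$ and holomorphic functions $G$ tend to $G_0$ locally uniformly, then $|G|^{-2b}\to|G_0|^{-2b}$ in $L^1$ near $U$.

**Parametrization** [3, 16]**.** A semialgebraic set $E\subseteq[0,1]^d$ of dimension $e$ is covered by the images of at most $C$ maps $(0,1)^e\to E$ of class $C^M$, whose derivatives up to order $M$ are bounded by $C$. Here $C$ depends only on $d$, $M$, and the number and degrees of the defining polynomials.

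**Remez inequality** [5]**.** If $R$ is a cube, $E\subseteq R$ has positive volume, and $\pi$ is a polynomial of degree at most $M$, then $\sup_R|\pi|\le(4d\operatorname{vol}R/\operatorname{vol}E)^M\sup_E|\pi|$.

### A.1 The Volume of Near-Solutions

Let $\mathcal P$ be the space of real polynomials in $d$ variables of degree at most $r$, with the Euclidean norm on coefficients. For a subspace $W\subseteq\mathcal P$, put

$$Z_W(\gamma)=\{x\in[0,1]^d:\ |P(x)|\le\gamma\|P\|\text{ for all }P\in W\}.$$

In an orthonormal basis $P_i$ of $W$, the condition reads $\sum_iP_i(x)^2\le\gamma^2$. So Lemma 1 applies to these sets and their translates.

**Lemma 3.** For $0<c<\theta$ there is $C$ such that $\operatorname{vol}Z_W(\gamma)\le C\gamma^c$ for all $\gamma>0$ and all $W$ of codimension at most $r$.

*Proof.* We may assume that $\gamma\le1$ and, by shrinking $W$, that the codimension is exactly $r$. The Grassmannian is compact, so it suffices to treat all $W$ in a neighborhood of a given $W_0$.

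If $1\in W_0$, each nearby $W$ contains a polynomial of norm at most 1 that exceeds $1/2$ on the cube. Then $Z_W(\gamma)$ is empty for $\gamma<1/2$, and we are done. Assume $1\notin W_0$.

**Step 1: reduction to one polynomial.** Let $\Gamma$ be the set of lexicographically leading exponents of nonzero members of $W_0$. Then $0\notin\Gamma$. By Gaussian elimination, exactly $r$ exponents of degree at most $r$ are missing from $\Gamma$. Consider the linear program

$$\min\sum_iw_i\quad\text{subject to}\quad w\ge0,\qquad\langle w,\alpha\rangle\ge1\ \text{ for all }\alpha\in\Gamma.$$

It is feasible. For any feasible $w$, the set $\Lambda_w$ is closed downward and disjoint from $\Gamma$. If it had an element of degree at least $r$, it would contain one of each degree $0,\dots,r$, giving $r+1$ missing exponents. So all its elements are among the $r$ missing exponents, and the optimum is at least $\theta$.

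Take a rational optimal solution of the dual program and clear denominators. This gives integers $k_\alpha\ge0$ and $J\ge1$ with

$$\sum_{\alpha\in\Gamma}k_\alpha\alpha\le(J,\dots,J),\qquad k:=\sum_{\alpha\in\Gamma}k_\alpha\ge\theta J.$$

Choose $P_\alpha\in W_0$ of norm 1 with leading exponent $\alpha$. Let $\Pi_W$ be the orthogonal projection onto $W$, and set

$$G_W=\prod_{\alpha\in\Gamma}(\Pi_WP_\alpha)^{k_\alpha}.$$

Then $G_W$ depends continuously on $W$, and $|G_W|\le\gamma^k$ on $Z_W(\gamma)$. Every entry of the leading exponent of $G_{W_0}$ is at most $J$.

**Step 2: complex volume.** Let $0<b<1/J$. We claim that $|G|^{-2b}$ is locally integrable on $\mathbb C^d$ for every nonzero polynomial $G$ whose leading exponent has all entries at most $J$.

Let $j\le J$ be the degree of $G$ in $z_1$, and let $F(z_2,\dots,z_d)$ be the coefficient of $z_1^j$. Wherever $F\ne0$, factor $G=F\prod_{i\le j}(z_1-\zeta_i)$. Since $bj<1$, Hölder's inequality bounds the integral of $\prod_i|z_1-\zeta_i|^{-2b}$ over a fixed disc, independently of the roots. The leading exponent of $F$ consists of the remaining entries of that of $G$. The claim follows by induction on $d$.

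Let $U$ be the closed polydisc of radius 2 about the origin. The claim also holds for any $b'\in(b,1/J)$, so semicontinuity gives $\int_U|G_W|^{-2b}\le C$ for all $W$ near $W_0$. By Markov's inequality,

$$\operatorname{vol}_{2d}\{z\in U:|G_W(z)|\le u\}\le Cu^{2b}\qquad(u>0).\tag{2}$$

**Step 3: real volume.** Fix an integer $M\ge2$, and let $0<u\le1$. Suppose $E=\{x\in[0,1]^d:|G_W(x)|\le u\}$ has volume $v>0$. By parametrization and the area formula, one of the maps $\psi:(0,1)^d\to E$ has $|\det\psi'(s_0)|\ge v/C$ at some point $s_0$.

Let $\tau$ be the Taylor polynomial of $\psi$ at $s_0$ of degree $M-1$. Put $\delta=c_0u^{1/M}$, and let $\Omega$ be the complex polydisc of radius $\delta$ about $s_0$. Choose the constant $c_0<1/2$ small enough that $\tau(\Omega)\subseteq U$.

The domain of $\psi$ contains a cube of side $\delta$ with a corner at $s_0$. On it $|\psi-\tau|\le Cu$. Since $G_W$ has bounded coefficients, $|G_W\circ\tau|\le Cu$ there. The polynomial $G_W\circ\tau$ has bounded degree. Rescaling by $\delta$ and using equivalence of norms, we get $|G_W\circ\tau|\le Cu$ on all of $\Omega$.

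By Bézout's theorem, each point has at most $M^d$ preimages under $\tau$ at which $\det\tau'\ne0$. The area formula and the mean value inequality for $|\det\tau'|^2$ give

$$\operatorname{vol}_{2d}\tau(\Omega)\ \ge\ M^{-d}\int_\Omega|\det\tau'|^2\ \ge\ \delta^{2d}v^2/C.$$

By (2), the left side is at most $Cu^{2b}$. Hence $v\le Cu^{b-d/M}$.

Finally, take $u=\gamma^k$. Since $k/J\ge\theta>c$, we can choose $b$ close enough to $1/J$, and $M$ large enough, that $k(b-d/M)\ge c$. □

### A.2 Proof of Lemma 2

Put

$$\gamma=N^{\kappa-\lambda},\qquad\beta=N^{-2\kappa},\qquad\gamma_1=\beta^{-M}\gamma^{1-r/M}.$$

Choose $c<\theta$ close to $\theta$, then a large integer $M>r$, then a small $\kappa\in(0,\lambda)$, so that

$$\gamma_1^{\,c}\le N^{-\lambda\theta+\eta/2}\qquad\text{and}\qquad2\kappa+\lambda d/M<1.\tag{3}$$

Assume the conclusion of Lemma 1 for both $X$ and $Y$, with a sufficiently large complexity bound. The rest of the proof is deterministic. Translate so that $Q=[0,1)^d$. Suppose that $\operatorname{vol}A>\beta$ or $|A\cap Y|>\beta N$. We show that $S$ is not large.

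**Step 1: localization.** Divide $Q$ into cubes of side $\delta=1/\lceil\gamma^{-1/M}\rceil$. One of them, $R$, satisfies $\operatorname{vol}(A\cap R)>\beta\delta^d$ or $|A\cap Y\cap R|>\beta\delta^dN$.

For a polynomial $\pi$ of degree below $M$, consider the set $\{q\in R:|\pi(q)|\le\sup_{A\cap R}|\pi|\}$. It contains $A\cap R$, and in both cases its volume is at least $\beta\delta^d/C$. In the second case this follows from Lemma 1 for $Y$, because $\beta\delta^dN$ grows polynomially by (3). The Remez inequality gives

$$\sup_R|\pi|\le C\beta^{-M}\sup_{A\cap R}|\pi|.\tag{4}$$

**Step 2: differentiation.** For any $\xi\in[-1,1]^S$ orthogonal to $V$, define

$$g(q)=\frac1{|S|}\sum_{x\in S}\xi(x)\,e^{\langle q,x\rangle-|x|^2/2}.$$

The exponential equals $K(q,x)$ times a bounded factor that depends only on $q$. Accuracy and orthogonality therefore give $|g|\le C\gamma$ on $A$.

Let $q_0$ be the center of $R$, and let $\pi$ be the Taylor polynomial of $g$ at $q_0$ of degree $M-1$. The derivatives of $g$ up to order $M$ are bounded on $Q$, so $|g-\pi|\le C\delta^M\le C\gamma$ on $R$. By (4), $\sup_R|\pi|\le C\beta^{-M}\gamma$. Rescaling and equivalence of norms yield

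$$|\partial^\alpha g(q_0)|\le C\delta^{-r}\beta^{-M}\gamma\le C\gamma_1\qquad(|\alpha|\le r).$$

Let $\omega(x)=e^{\langle q_0,x\rangle-|x|^2/2}$, which does not depend on $\xi$. Then $\partial^\alpha g(q_0)$ is the mean of $\xi(x)x^\alpha\omega(x)$ over $S$. The bound holds for every admissible $\xi$, so $\ell_1$–$\ell_\infty$ duality provides $v_\alpha\in V$ with

$$\frac1{|S|}\sum_{x\in S}|x^\alpha\omega(x)-v_\alpha(x)|\le C\gamma_1.$$

**Step 3: counting.** Since $\omega\ge1/C$ on $Q$, the function

$$\rho(x)=\sum_{|\alpha|\le r}\big|x^\alpha-v_\alpha(x)/\omega(x)\big|$$

has mean at most $C\gamma_1$ on $S$. Let $W$ be the kernel of the linear map $\mathcal P\to V$ that sends $x^\alpha$ to $v_\alpha$. Its codimension is at most $r$, and $|P(x)|\le\|P\|\rho(x)$ for all $P\in W$ and $x\in S$.

By Markov's inequality, at least half of $S$ lies in $Z_W(C\gamma_1)$. Lemma 3, Lemma 1 and (3) now give

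$$|S|\le C\big(N^{1-\lambda\theta+\eta/2}+\log n\big).$$

Since $\lambda\theta\le1$, this is below $N^{1-\lambda\theta+\eta}$ for large $n$. □

## B. ADDITIONAL LOWER BOUNDS

Here $h$ is constant, so $N=\Theta(n)$. Fix a unit cube $Q$ with $D(Q)>0$. Whp the sets $X_Q=X\cap Q$ and $Y_Q=Y\cap Q$ both have $\Theta(n)$ points.

### B.1 Proof of Theorem 3

Take $\lambda=1/\theta$, so that "large" means at least $N^\eta$ points. Since $K$ is symmetric, Lemma 2 also applies with $X$ and $Y$ exchanged.

Define $b(q)$ as in Section 3.4. The second bound of Lemma 2 gives $\sum_{q\in Y_Q}b(q)\le N^{1-\kappa}|X_Q|$. So all but $o(n)$ queries in $Y_Q$ have $b(q)\le|X_Q|/4$. Let $H$ consist of those that also satisfy $|f(q)-t|\le N^{-\lambda}$. Then $\mathbb E_t|H|=\Omega(n^{1-\lambda})$.

Fix $t$ and a batch certificate. Some $H'\subseteq H$ with $|H'|\ge|H|/2$ is certified entirely by lower bounds or entirely by upper bounds. Let $v$ be the corresponding function $v^-$ or $v^+$. Its errors have one sign, so

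$$\sum_{q\in H'}\sum_{x\in X_Q}|K(q,x)-v(q,x)|\le|H'|N^{1-\lambda}.\tag{5}$$

Restrict each block to $T'\times S'=(T\cap H')\times(S\cap Q)$. On it, the rows of $v$ lie in the restriction of $V_S$, and the columns lie in the restriction of $V_T$. Discard a pair $(q,x)\in T'\times S'$ in any of the following cases.

1. $S'$ is inaccurate at $q$, or $T'$ is inaccurate at $x$. By (5), this removes at most $2|H'|N^{1-\kappa}$ pairs in total.
2. $S'$ is large and accurate at $q$. By the choice of $H$, this removes at most $|H'||X_Q|/4$ pairs.
3. $T'$ is large and accurate at $x$. By Lemma 2 with the samples exchanged, each large $T'$ is accurate at no more than $N^{1-2\kappa}$ points of $X_Q$. Summing over query nodes and using the ply bound, this removes at most $|H'|N^{1-\kappa}$ pairs.

For large $n$, at least half of $H'\times X_Q$ remains. Each remaining pair lies in a restricted block with both sides smaller than $N^\eta$. There are therefore at least $|H'||X_Q|/(2N^{2\eta})$ blocks, which is $\Omega(n^{2-1/\theta-2\eta})$ in expectation. Replacing $\eta$ by $\eta/3$ finishes the proof. □

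### B.2 Proof of Theorem 4

Let $\gamma=c_1m^{-1/d}$ for a small constant $c_1>0$. For a trace $S\subseteq X_Q$ with space $V=\operatorname{span}(\phi)$, put $A_S=\{q\in Q:\operatorname{err}_{S,V}(q)\le\gamma\}$. Suppose $\operatorname{vol}A_S>0$.

Fix $q_0\in A_S$. Choose $q_1,\dots,q_d\in A_S$ so that $\sigma=|\det(q_1-q_0,\dots,q_d-q_0)|$ is at least half its supremum. By Cramer's rule, each $q-q_0$ with $q\in A_S$ has coordinates in $[-2,2]$ in this basis. Hence $\sigma\ge4^{-d}\operatorname{vol}A_S$.

Let $a_j\phi$ attain the error at $q_j$. By Markov's inequality, at least half of the points $x\in S$ satisfy $|K(q_j,x)-a_j\phi(x)|\le2(d+1)\gamma$ for all $j=0,\dots,d$. The kernel is bounded below on $Q\times Q$. So, for small $c_1$, these points satisfy

$$\log\frac{K(q_j,x)}{K(q_0,x)}=\log\frac{a_j}{a_0}+O(\gamma)\qquad(1\le j\le d).$$

The left side is $\langle q_j-q_0,x\rangle$ plus a constant. These points thus lie in a parallelepiped of volume at most $C\gamma^d/\sigma$. By Lemma 1, every trace satisfies

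$$|S|\le C\log n\qquad\text{or}\qquad|S|\operatorname{vol}A_S\le Cn\gamma^d.$$

Now let $b(q)$ be the total size of the traces with more than $C\log n$ points and $q\in A_S$. Summing over the $m$ nodes gives $\int_Qb\le Cc_1^dn$. For small $c_1$, the queries in $Q$ with $b(q)\le|X_Q|/4$ therefore have probability at least $D(Q)/2$.

Take such a query, and a constant $c_2>0$ with $c_2N\le|X_Q|/4$. With probability $\Omega(\gamma)$ the threshold satisfies $|f(q)-t|\le c_2\gamma$. In that case the pointwise errors of any certificate sum to at most $c_2\gamma N$, so its traces with $q\notin A_S$ hold at most $|X_Q|/4$ points.

At least half of $X_Q$ then lies in traces of size at most $C\log n$, and the cut has $\Omega(n/\log n)$ nodes. The expected cost is $\Omega(\gamma n/\log n)$. □
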